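# Maximization of t-norm Forms on Interval Domain: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hladík, Černý and Kreinovich stated that maximizing a t-norm form over a box is NP-hard for t-norms with a common Lipschitz constant. We give a short proof. For a given graph we write down a t-norm form whose maximum is the independence number, and we verify this by bounding each term by a constant. No convexity argument or error estimate is needed. The same proof works for every fixed t-norm except the drastic one, which we treat by a second short reduction. Finally, we recover the NP-hardness of sparse convex quadratic maximization.**

## I. Introduction

This note returns to a problem of Hladík, Černý and Kreinovich [3]. In a quadratic form, the inputs interact through the products $x_ix_j$. Replacing these products by t-norms gives a *t-norm form*. The question is whether some choice of t-norms makes it easy to find the tight upper bound of such a form when the inputs range over intervals. Proposition 3 of [3] gives a negative answer for Lipschitz continuous t-norms, unless P = NP.

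The argument in [3] starts from the NP-hardness of convex quadratic maximization. It adds $\beta\sum_i(2x_i-1)^2$ to the form and asserts that the result is convex for large $\beta$. That step fails in general (Remark 1). It can be repaired by the classical exact penalty method [7], [2], in which one moves to the nearest vertex of the box and compares the accumulated Lipschitz errors with the penalty (Remark 2).

Our proof avoids both steps. We do not show that a maximizer can be moved to a vertex. We choose a threshold below which a variable earns nothing and above which each interaction has a definite cost. The upper bound is then a count of vertices and edges.

The ingredients are classical. The penalty $x_i(1-x_i)$ goes back to Raghavachari [7] and is equivalent to the one in [3]. Our form is modelled on the formula
$$\alpha(G)=\max_{x\in[0,1]^n}\Big(\sum_i x_i-\sum_{\{i,j\}\in E}x_ix_j\Big)$$
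for the independence number of a graph, see [1]. The formula itself is not used. Hardness for other interaction functions is also announced in the companion paper [4]. We know that paper only from its abstract and make no comparison with its proofs.

The only external result needed for our propositions is that computing $\alpha(G)$ is NP-hard [5]. For background on the complexity of interval computations, see [6].

## II. t-norm forms on interval domain

A *t-norm* is a commutative, associative, nondecreasing function $T\colon[0,1]^2\to[0,1]$ with $T(s,1)=s$. In particular,
$$T(0,0)=T(0,1)=T(1,0)=0,\qquad T(1,1)=1. \tag{1}$$

Fix a t-norm $T_{ij}$ for every pair $i\ne j$. The input consists of a rational vector $b$ and a rational matrix $A=(a_{ij})$, which define
$$f(x)=\sum_{i=1}^n(b_ix_i+a_{ii}x_i^2)+\sum_{i\ne j}a_{ij}T_{ij}(x_i,x_j).$$
The task is to compute
$$\overline f:=\sup\{f(x)\mid x\in\boldsymbol x\},\qquad \boldsymbol x=[0,1]^n.$$
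For continuous t-norms the supremum is a maximum.

As in [3], the Lipschitz assumption is that one constant $L$ satisfies
$$|T_{ij}(u)-T_{ij}(v)|\le L\,\|u-v\| \tag{2}$$
for all $i\neq j$ and all $u,v\in[0,1]^2$. Norms on $\mathbb R^2$ are equivalent, so we may take the maximum norm.

For a graph $G=(\{1,\dots,n\},E)$, we write $i\sim j$ if $i$ and $j$ are adjacent, and $e(S)$ for the number of edges inside a vertex set $S$. Deleting one endpoint of each such edge from $S$ leaves an independent set. Hence
$$|S|-e(S)\le\alpha(G). \tag{3}$$

## III. Lipschitz continuous t-norms

**Proposition 1.** *For any fixed t-norms $T_{ij}$ satisfying (2), computing $\overline f$ is NP-hard. This holds even if $A$ is symmetric positive definite and all coefficients are integers of magnitude $\mathcal O(n)$.*

*Proof:* Fix an integer $k\ge L+1$. Since $T_{ij}(1,1)=1$ and $1-L/k\ge 1/k$, we have
$$T_{ij}(s,t)\ge 1/k\quad\text{whenever } s,t\ge 1-1/k. \tag{4}$$
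Given a graph $G$, put $\beta:=kn$ and
$$f(x):=\sum_{i=1}^n x_i\big(1-\beta(1-x_i)\big)-k\sum_{i\sim j}T_{ij}(x_i,x_j), \tag{5}$$
where the second sum is over ordered pairs. Here $b_i=1-kn$, $a_{ii}=kn$, and $a_{ij}=-k$ for $i\sim j$. So $A$ is symmetric and strictly diagonally dominant, hence positive definite. We show that $\overline f=\alpha(G)$.

By (1), the value of $f$ at the indicator vector of a maximum independent set is $\alpha(G)$.

Conversely, take any $x\in\boldsymbol x$ and let $S:=\{i\mid x_i\ge1-1/k\}$. A vertex in $S$ contributes at most $1$ to (5). A vertex outside $S$ contributes at most $0$, because $\beta(1-x_i)\ge1$. An edge inside $S$ contributes at most $-1$, by (4), and every other edge at most $0$. Therefore
$$f(x)\le|S|-e(S)\le\alpha(G).\qquad∎$$

**Corollary (to the proof).** *Proposition 1 holds for any nonnegative functions $T_{ij}$ that satisfy (1) and satisfy (4) with a common positive integer $k$.* No other property was used.

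If positive definiteness is not required, $\beta=k$ suffices, and the coefficients then do not depend on the size of the graph. If the Lipschitz constants vary with $i$ and $j$, NP-hardness still follows whenever a bound on them for $i,j\le n$ can be computed, in binary, in time polynomial in $n$.

The following two remarks concern the argument in [3] and are not needed for Proposition 1.

**Remark 1.** A quadratic penalty cannot make every Lipschitz t-norm form convex. Take $n=2$, all $a_{ij}=1$, and $T_{12}=T_{21}=\min$. On the line $x=(\frac12+t,\frac12-t)$, the penalized form equals $q(t)-2|t|$ for a quadratic polynomial $q$. This is not convex near $t=0$, whatever the weight of the penalty.

**Remark 2.** Remark 1 of [3] extends the statement from t-norms to arbitrary Lipschitz functions satisfying (1). For nonnegative functions, this is contained in the corollary. If negative values are also allowed, the exact penalty method applies as follows.

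Take $k=1$ and an integer $\beta\ge2+4Ln$ in (5). Let $z$ be a vertex of $\boldsymbol x$ nearest to $x$, and put $d_i:=|x_i-z_i|$. Then $x_i(1-x_i)\ge d_i/2$ and $|T_{ij}(x_i,x_j)-T_{ij}(z_i,z_j)|\le L(d_i+d_j)$, so
$$f(x)-f(z)\le(1+2Ln-\beta/2)\sum_i d_i\le0.$$
At a vertex with support $S$, the value of $f$ is $|S|-2e(S)$. By (3), again $\overline f=\alpha(G)$.

## IV. Other t-norms

Condition (4) does not require continuity. It holds with $k=3$ for the product, minimum, Łukasiewicz, Hamacher product and nilpotent minimum t-norms, so these may be mixed freely in one form. The nilpotent minimum is listed as Lipschitz in [3], although it is discontinuous along $s+t=1$.

The only t-norm that violates (4) for every $k$ is the *drastic* one,
$$T_D(s,t)=\begin{cases}\min\{s,t\}&\text{if }\max\{s,t\}=1,\\0&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Let $T$ be any fixed t-norm, and let $T_{ij}=T$ for all $i\neq j$. Then computing the supremum $\overline f$ is NP-hard.*

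*Proof:* Suppose first that $T\ne T_D$. All t-norms agree when one argument is $1$, so $T(u,v)>0$ for some $u,v<1$. Fix an integer $k$ with
$$1/k\le\min\{1-u,\ 1-v,\ T(u,v)\}.$$
Monotonicity gives (4), and the corollary applies.

Now let $T=T_D$. Given a graph $G$, consider the following form in $n+1$ variables:
$$g(x,y):=\sum_{i=1}^n\big(x_i+y-T(x_i,y)\big)+\sum_{\{i,j\}\in E}T(x_i,x_j).$$
For a point $(x,y)\in[0,1]^{n+1}$, let $S:=\{i\mid x_i<1\}$. A vertex in $S$ contributes at most $2$, and a vertex outside $S$ exactly $1$. An edge inside $S$ contributes $0$, and every other edge at most $1$. By (3),
$$g(x,y)\le n+|E|+|S|-e(S)\le n+|E|+\alpha(G).$$

Conversely, let $S$ be a maximum independent set and let $0\le t<1$. Put $y=t$, $x_i=t$ for $i\in S$, and $x_i=1$ for $i\notin S$. Each vertex in $S$ contributes $2t$, each other vertex $1$, and each edge at least $t$. Letting $t\to1$ gives $\overline g=n+|E|+\alpha(G)$. ∎

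## V. Sparse quadratic forms

The sparse hardness result of [3] also follows from (5), by the padding idea used there.

**Proposition 3.** *Fix an integer $r\ge1$ and t-norms satisfying (2). Computing $\overline f$, even within any fixed absolute error, is NP-hard for positive definite $A$ with at most $n^{1/r}$ nonzero off-diagonal entries. In particular, this holds for convex quadratic forms.*

*Proof:* Given a graph on $p$ vertices, add isolated vertices until there are $n=p^{2r}$. The independence number increases by $n-p$. The matrix of (5) has fewer than $p^2=n^{1/r}$ nonzero off-diagonal entries.

To allow an absolute error $\delta$, multiply the form by an integer greater than $2\delta$. Any such approximation then still determines the independence number. Convex quadratic forms are obtained by taking $T_{ij}(s,t)=st$. ∎

**Remark 3.** For completeness, we recall the polynomial counterpart from [3]. A convex quadratic form attains its maximum at a vertex of the box. If it has $\mathcal O(\log n)$ nonzero off-diagonal entries, only $\mathcal O(\log n)$ variables interact. Their endpoint values can be enumerated in polynomial time, and each remaining variable is optimized separately.
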